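# Query-Optimal Quantum Algorithms for Attention Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $Q,K,V\in\mathbb R^{n\times d}$, attention is the product $PV$, where $P=D^{-1}A$ is the row normalization of $A=\exp(QK^\top/\sqrt d)$. Song, Xue, Zhang and Zhang gave a quantum data structure for the rows of $PV$ that is built with $\widetilde O(\epsilon^{-1}\sqrt n\,s_\lambda)$ row queries, where $s_\lambda$ is the statistical dimension of the exponential kernel. Their error bound is in Frobenius norm and has an additive term proportional to $\lambda\sqrt n$. They asked for a spectral norm bound, for the removal of this $\sqrt n$, and for a causal mask.

We resolve all three questions. If every row sum of $A$ is at least $\lambda/\epsilon$, then
$$\widetilde O(\epsilon^{-1}\sqrt{n s_\lambda})$$
row queries give Frobenius error $\epsilon\|P\|\|V\|_F$, with no additive term. Replacing $s_\lambda$ by $s_\lambda+d$ gives spectral error $\epsilon\|P\|\|V\|$. A causal mask multiplies $s_\lambda$ by the logarithm of the largest kernel entry divided by $\lambda$, and this factor is necessary.

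For the smaller values of $\lambda$ allowed in the earlier work, we determine the row query complexity of unmasked attention. It is $\widetilde\Theta\big(\sqrt{n s_\lambda\min\{\epsilon^{-2},\epsilon^{-1}\sqrt d\}}\big)$ whenever this is at most $n$. Our main tools are an entrywise upper bound on $P$ that is computable in sublinear time, and a Grover sampler whose cost depends on the $\ell_2$ norm of the sampling probabilities.

## 1 Introduction

On long sequences, the cost of a transformer [VSP+17] is dominated by attention, which compares each of $n$ queries with up to $n$ keys. Let $q_i,k_j,v_j$ be the rows of $Q,K,V\in\mathbb R^{n\times d}$, with the factor $1/\sqrt d$ absorbed into $Q$ and $K$. Row $i$ sees the keys in $J_i$, where $J_i=[n]$ for *full* attention and $J_i=[i]$ for *causal* attention. Set
$$A_{ij}=\exp(\langle q_i,k_j\rangle)\cdot\mathbb I[j\in J_i],\qquad D=\mathrm{diag}(A\mathbf 1_n),\qquad P=D^{-1}A .$$
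The attention output is $PV$. We write $D_i$ for the $i$-th row sum and $D_{\min}$ for the smallest one.

Song, Xue, Zhang and Zhang [SXZZ26] showed that a quantum computer can prepare to output any row of $PV$ in time sublinear in $n$. Their main theorem concerns full attention. It assumes that $\epsilon\|A\|+\lambda\sqrt n<D_{\min}$ and that a certain Nyström factor has full column rank. It then uses $\widetilde O(\epsilon^{-1}\sqrt n\,s_\lambda)$ row queries and achieves Frobenius error
$$3\beta\,(\epsilon\|A\|_F+\lambda\sqrt n)\,\|V\|_F/D_{\min}$$
for a factor $\beta\ge1$. The term $\lambda\sqrt n$ is expensive, because dividing $\lambda$ by $\sqrt n$ can multiply $s_\lambda$ by a power of $n$. The authors list its removal as an open problem, along with spectral norm error and causal masking. They prove no lower bound.

This paper solves these three problems and gives matching query lower bounds. Our first data structure allows $\lambda$ to be as large as $\epsilon D_{\min}$ and has no additive error. Our second works for $\lambda\le D_{\min}/\sqrt n$. It improves the hypothesis, error, preprocessing cost and answer time of [SXZZ26] simultaneously. For fixed $d$, it also reduces the dependence on the accuracy from $\epsilon^{-1}$ to $\epsilon^{-1/2}$.

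**Quantum Computation Model.** As in [AdW22, AG23, SXZZ26], preprocessing may query rows of $Q,K,V$ in superposition and may use a quantum-read, classical-write memory. A row query takes $O(d)$ time. Subroutines may use $\mathrm{poly}(s_\lambda,d,\log n,1/\epsilon)$ work registers. Real arithmetic is exact, as in the main theorem of [SXZZ26], and uniformly random reals are available. The resulting data structure is classical. To answer row $i$, it reads $q_i$ and no other part of the input.

## 2 Preliminary

**Notation.** We write $\|X\|$, $\|X\|_F$ and $\|X\|_{2,\infty}$ for the spectral norm, the Frobenius norm and the largest Euclidean norm of a row. We assume $V\neq0$ and put $\nu=\|V\|_{2,\infty}$. Let $N$ be the power of two in $[n,2n)$, and let $\Pi=\{1,1/2,1/4,\dots,1/N\}$.

The notation $\widetilde O$ hides factors polylogarithmic in $nd/\epsilon$. *With high probability* (w.h.p.) means with probability $1-n^{-c}$ for a constant $c$ of our choice.

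Since $P$ is stochastic, $\|P\|\ge1$ and $\|PV\|_{2,\infty}\le\nu$. Both masks satisfy
$$j\in J_i\ \Longrightarrow\ j\in J_j\subseteq J_i. \tag{1}$$

**Numerical Linear Algebra.**

**Definition 2.1.** Let $E\in\mathbb R^{2n\times2n}$ be the matrix of the kernel $\exp(\langle\cdot,\cdot\rangle)$ on $q_1,\dots,q_n,k_1,\dots,k_n$, and let $B$ be its largest diagonal entry. The statistical dimension is $s_\lambda=\mathrm{tr}[E(E+\lambda I)^{-1}]$. Put $s=\Lambda s_\lambda$, where
$$\Lambda=1\ \text{ for full attention},\qquad \Lambda=\log_2(2+B/\lambda)\ \text{ for causal attention}.$$

For $c\ge1$ we have $s_{\lambda/c}\le c\,s_\lambda$. Throughout, $\lambda\le D_{\min}\le\|E\|$, so $s_\lambda\ge1/2$.

**Lemma 2.2 (Matrix Bernstein, [Tro12]).** Let $Z_j$ be independent mean-zero $m\times m'$ matrices with $\|Z_j\|\le L$. Suppose $\sum_j\mathbb E Z_jZ_j^\top$ and $\sum_j\mathbb E Z_j^\top Z_j$ both have norm at most $v$. Then
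$$\Pr\Big[\big\|\textstyle\sum_jZ_j\big\|\ge t\Big]\le(m+m')\exp\Big(-\frac{t^2}{2v+2Lt/3}\Big).$$

**Quantum Primitives.**

**Lemma 2.3 ([AdW22, Claim 2], [DH96], [SXZZ26, Lemma 8.7]).** W.h.p., a subset of $[n]$ of unknown size $k$ can be listed with $\widetilde O(\sqrt{n(k+1)})$ membership tests. W.h.p., $\widetilde O(\sqrt n)$ evaluations suffice to find the minimum or maximum of $n$ numbers, or to estimate a sum of $n$ nonnegative numbers within a factor of two.

**Lemma 2.4 (Quantum Nyström, [SXZZ26, Theorem 6.6], building on [MM17]).** With $\widetilde O(\sqrt{ns_\lambda})$ row queries and $\widetilde O(\sqrt{ns_\lambda}\,(s_\lambda^2+s_\lambda d))$ time, one finds w.h.p. a set $Z\subseteq[2n]$ of $r=\widetilde O(s_\lambda)$ landmarks such that $\widetilde E=E_{:,Z}E_{Z,Z}^\dagger E_{Z,:}$ satisfies $0\preceq E-\widetilde E\preceq\lambda I$.

We may assume $r\ge1$. The time bound absorbs the $O(r^3)$ cost of matrix inversion, because $r\le 2n$.

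**Lemma 2.5 ([AG23, Theorem 3.1]).** Given row access to $Y\in\mathbb R^{n\times r}$, one computes w.h.p. a matrix $G$ with $Y^\top Y\preceq G\preceq3Y^\top Y$, using $\widetilde O(\sqrt{nr})$ row queries and $\widetilde O(r\sqrt{nr}+r^3)$ time.

**Lemma 2.6 ([Mon15]).** Given a coherent sampler for a real random variable of variance at most $\sigma^2$, its mean can be estimated within $\delta$, with any fixed success probability below one, using $\widetilde O(1+\sigma/\delta)$ calls.

**Lemma 2.7 ([AdW22, Corollary 1]).** A quantum algorithm with time budget $T$ that queries a uniformly random bit string can be simulated without the string in time $\widetilde O(T)$, with the same output distribution.

We therefore use long random strings freely. All time budgets below are computable from the input parameters, $r$, $B$ and a factor-two estimate of $\mathrm{tr}[E-\widetilde E]$. We first obtain these by Lemmas 2.3 and 2.4, and then apply Lemma 2.7 once to the rest of the preprocessing.

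## 3 Technical Overview

The $\sqrt n$ in [SXZZ26] comes from replacing $A$ by a Nyström approximation: a matrix of norm $\lambda$ can have a row sum of $\lambda\sqrt n$. Our first data structure uses the Nyström approximation only to choose keys. Its answers are computed from the true entries of $A$.

### 3.1 Bound the Softmax Matrix via Outlier Sets

We construct numbers $\tau_j$ and $\alpha_i\in[0,1]$ with $\sum_j\tau_j=\widetilde O(s)$ and $\sum_i\alpha_i^2\le2s_\lambda$. When $\lambda\le\eta D_{\min}$, they satisfy
$$P_{ij}\le\tau_j+\eta\alpha_i\sqrt{\tau_j},\qquad\|Pe_j\|_2^2\le\tau_j\|P\|^2 .$$
We call these bounds the *envelope* of $P$. To find it, subsample the keys at rate $\rho$ and form an ellipsoid from their Nyström features. Only $\widetilde O(s/\rho)$ keys lie outside it. Up to the Nyström residual, a key that usually lies inside carries an $O(\rho)$ fraction of any row. Under a causal mask, each key is compared with an ellipsoid built from earlier keys.

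### 3.2 Approximate the Normalization Factor via Square Root Sampling

Sampling key $j$ with probability $p_j\approx\epsilon^{-2}(\tau_j+\eta\sqrt{\tau_j})$ preserves all row sums to relative error $\epsilon$. For $\eta=\epsilon$, the sample can have about $\sqrt{ns}/\epsilon$ keys. The usual Grover sampler costs $\sqrt{n\|p\|_1}$, which would grow like $n^{3/4}$.

We reduce this cost to $\widetilde O(\sqrt n\,(1+\|p\|_2))$. Keys with $p_j=\rho$ need only be sought in a random $\rho$ fraction of the indices, and that fraction can be addressed without reading the input. Since $\sum_j(\sqrt{\tau_j})^2=\widetilde O(s)$, the square root term adds nothing to the asymptotic cost. Row $i$ uses only the part of the sample that its own $\alpha_i$ requires.

### 3.3 Approximate the Value Matrix via Sampling and Mean Estimation

The column bound in the envelope is what matrix Bernstein needs to approximate $PV$ in spectral norm. When $d<\epsilon^{-2}$, sampling is not optimal. Our second data structure then lists the keys that have a large envelope or a large value, and sums the features of the others by quantum mean estimation.

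### 3.4 Main Result

**Algorithm 1.** The parameters are $\lambda,\eta,\epsilon$ and $h\ge1$.

*Preprocess.*

1. Build the envelope oracles $\tau_j,\alpha_i$ (Theorem 6.3). Compute $\Phi\in[\|V\|_F^2/2,\|V\|_F^2]$ (Lemma 2.3).
2. Put $\delta=\epsilon/(4|\Pi|)$ and $\theta=c\delta^2/\log(nd)$, for a small constant $c$. For $a\in\Pi$, let $p_j(a)$ be the result of rounding
$$\min\big\{1,\ \theta^{-1}\big(\tau_j+\eta a\sqrt{\tau_j}+h\|v_j\|_2^2/\Phi\big)\big\}$$
up to an element of $\Pi$.
3. Let $u_j\in\Pi$ be independent, with $\Pr[u_j\le\rho]=\rho$ for $\rho\in\Pi$. List all pairs $(j,u_j)$ with $u_j\le p_j(1)$ (Lemma 7.1).
4. For each $a\in\Pi$, store $S(a)=\{j:u_j\le p_j(a)\}\subseteq S(1)$ with its keys, values and probabilities.

*Answer row $i$.* Round $\alpha_i$ up to $a_i\in\Pi$, and return
$$\widetilde r_i=\frac{\sum_{j\in S(a_i)}A_{ij}v_j/p_j(a_i)}{\sum_{j\in S(a_i)}A_{ij}/p_j(a_i)} .$$

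For any data structure, $\widetilde R$ denotes the matrix of its $n$ answers.

**Theorem 3.1 (Informal version of Theorem 9.2).** Suppose $\lambda\le\epsilon D_{\min}$. For full or causal attention, $\widetilde O(\epsilon^{-1}\sqrt{ns})$ row queries give
$$\|\widetilde R-PV\|_{2,\infty}\le\epsilon\nu,\qquad\|\widetilde R-PV\|_F\le\epsilon\|P\|\|V\|_F .$$
With $\widetilde O(\epsilon^{-1}\sqrt{n(s+d)})$ row queries, we also have $\|\widetilde R-PV\|\le\epsilon\|P\|\|V\|$.

**Theorem 3.2 (Informal version of Theorems 9.3 and 10.2).** Let $\mu=\min\{\epsilon^{-2},\epsilon^{-1}\sqrt d\}$, and suppose $s\mu\le n$. For full attention with $\lambda\sqrt n\le\epsilon D_{\min}$, each of the first two guarantees above has row query complexity $\widetilde\Theta(\sqrt{ns\mu})$. For $d\ge\epsilon^{-2}$, the bound $\epsilon^{-1}\sqrt{ns}$ of Theorem 3.1 is optimal for both masks, up to logarithmic factors.

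The table compares the results for full attention, where $s=s_\lambda$. Logarithmic factors are omitted, and row queries to $Q,K,V$ are counted together.

| | [SXZZ26] | Theorem 9.2 | Theorem 9.3 |
|---|---|---|---|
| Lower bound needed on $D_{\min}$ | $\epsilon\Vert A\Vert+\lambda\sqrt n$ | $\lambda\min\{\epsilon^{-1},\sqrt n\}$ | $\lambda\sqrt n$ |
| Rank condition | yes | no | no |
| Frobenius error | $3\beta\frac{\epsilon\Vert A\Vert_F+\lambda\sqrt n}{D_{\min}}\Vert V\Vert_F$ | $\epsilon\Vert P\Vert\Vert V\Vert_F$ | $\epsilon\Vert P\Vert\Vert V\Vert_F+\frac{\lambda\sqrt n}{D_{\min}}\nu$ |
| Row queries | $\epsilon^{-1}\sqrt n\,s$ | $\epsilon^{-1}\sqrt{ns}$ | $\sqrt{ns\mu}$ |
| Preprocessing time | $\epsilon^{-1}\sqrt n\,s^2(s+d)+\epsilon^{-2}sd$ | $\epsilon^{-1}\sqrt n\,s^{1.5}(s+d)$ | $\sqrt{n\mu}\,s^{1.5}(s+d)$ |
| Time per answer | $s^2+sd$ | $s^2+\epsilon^{-2}sd$ on average | $sd$ |

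Since $\|P\|\le\|A\|_F/D_{\min}$ and $\nu\le\|V\|_F$, the last column is at least as good as [SXZZ26] in every row. Remark 10.3 gives inputs on which the larger $\lambda$ of the middle column reduces the query bound from $n^{5/6}$ to $\sqrt n$.

## 4 Related Work

**Transformers and Attention Mechanism.** The guarantee $\epsilon\|P\|\|V\|$ is that of KDEformer [ZHDK23] and HyperAttention [HJK+24]. Sampling by the column norms of $P$ together with the row norms of $V$ comes from the former, and the latter also splits the causal mask dyadically. LevAttention [KBKW25] uses leverage scores to find the keys that can be heavy for some query. Recent classical work includes Nyström-weighted coresets [SM26] and nearly optimal coresets for queries of bounded norm [LAK26]. These constructions read all the keys. Our hard instances, like those of [LAK26], attach signed basis vectors to repeated keys.

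**Row Sampling.** The count of outliers from a uniform subsample follows [CLM+15], and bounding sensitivities through random subsets appears in [MMWY22]. Our causal scan uses the greedy ellipsoid rule of [WY22] and the determinant argument of [CMP16]. Square roots of leverage scores were used as sampling weights in [CW15].

**Quantum Machine Learning.** The closest work is [SXZZ26], whose Nyström algorithm we use as a black box. Quantum algorithms that output all of attention with about $n^{3/2}$ work are given in [GSYZ23], under a sparsity assumption, and in [Li26]. The latter handles causal masks and gradients without quantum memory access or any dependence on $s_\lambda$. It searches separately for each row, so it is not comparable with a sublinear data structure.

Drawing $m$ samples with about $\sqrt{nm}$ queries is the basic primitive of [AdW22, Ham22, AG23, SWZ25]. We know of no earlier statement of the $\ell_2$ bound in Lemma 7.1. Its top-down generation of minima is the device of [MTM14]. Lemma 8.1 is a variant of known mean and gradient estimators [CHJ22, ACGN23, MOSZ25], and we prove it only to have the exact form we need. Our lower bounds use the adversary method [Amb02] and hide data in search problems as in [AdW22].

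## 5 Conclusion

Quantum preprocessing with $\sqrt n$ scaling supports spectral norm error and causal masks, and it does not require $\lambda$ to shrink like $1/\sqrt n$.

Several questions remain. (1) Our lower bounds concern row queries, and our running times exceed them by a factor of $s_\lambda^2+s_\lambda d$. (2) For $\lambda$ near $\epsilon D_{\min}$, the answer time of Algorithm 1 is polylogarithmic in $n$ only on average over the rows. (3) For $d<\epsilon^{-2}$, we match the lower bound only for full attention with small $\lambda$. (4) We do not analyze bit complexity.

**Roadmap.** Section 6 constructs the envelope. Section 7 treats sampling, and Section 8 treats mean estimation. Section 9 proves the upper bounds, and Section 10 proves the lower bounds.

## 6 Quantum Algorithm for the Softmax Envelope

Fix landmarks $Z$ as in Lemma 2.4. Let $\mathsf k(w)\in\mathbb R^r$ be the vector of kernel values between a point $w$ and the landmarks. Put $C=(E_{Z,Z})^{\dagger/2}$ and $F=E-\widetilde E$, and define
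$$x_i=C\,\mathsf k(q_i),\qquad y_j=C\,\mathsf k(k_j),\qquad \alpha_i=\sqrt{F_{ii}/\lambda},\qquad\beta_j=\sqrt{F_{n+j,n+j}/\lambda}.$$
The unmasked residual is $\Delta_{ij}=F_{i,n+j}=\exp(\langle q_i,k_j\rangle)-\langle x_i,y_j\rangle$.

A *step* means $\widetilde O(1)$ row queries and $\widetilde O(r^2+rd)$ time. Each of $x_i,y_j,\alpha_i,\beta_j$ is computable in one step.

**Lemma 6.1.** We have $\|x_i\|_2^2,\|y_j\|_2^2\le B$, $\ \alpha_i,\beta_j\le1$ and $\sum_i\alpha_i^2+\sum_j\beta_j^2\le2s_\lambda$. Moreover,
$$\|\Delta\|\le\lambda,\qquad|\Delta_{ij}|\le\lambda\alpha_i\beta_j,\qquad\|e_i^\top\Delta\|_2\le\lambda\alpha_i,\qquad\|\Delta e_j\|_2\le\lambda\beta_j .$$

*Proof.* The squared norms of $x_i$ and $y_j$ are diagonal entries of $\widetilde E\preceq E$. From $0\preceq F\preceq\lambda I$ we get $\alpha_i,\beta_j\le1$, $\|\Delta\|\le\lambda$ and $F_{ab}^2\le F_{aa}F_{bb}$. We also get $(F^2)_{aa}\le\lambda F_{aa}$, which gives the row and column bounds.

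Let $\sigma_k$ be the $k$-th largest eigenvalue of $E$. Since $F\preceq E$, the $k$-th largest eigenvalue of $F$ is at most $\min\{\sigma_k,\lambda\}\le2\lambda\sigma_k/(\sigma_k+\lambda)$. Hence $\mathrm{tr}[F]\le2\lambda s_\lambda$. ∎

Put $\kappa=\lambda^2/(N^2B)$. For $S\subseteq[n]$, write $G_S=\sum_{l\in S}y_ly_l^\top$.

**Lemma 6.2 (Outlier sets).** For $\rho\in\Pi$, one can build in $\widetilde O(\sqrt{ns})$ steps a one-step membership test for a random set $H_\rho\subseteq[n]$ with the following properties.

1. W.h.p., $|H_\rho|=\widetilde O(s/\rho)$.
2. Fix $j\in[n]$, $z\in\mathbb R^r$ and $f,g\in\mathbb R^{J_j}$ with $\langle z,y_l\rangle=f_l+g_l$ for all $l\in J_j$. W.h.p., either $j\in H_\rho$ or
$$|\langle z,y_j\rangle|\le40\rho\|f\|_1+40\sqrt\rho\,\|g\|_2+\sqrt\kappa\,\|z\|_2 . \tag{2}$$

*Proof.* We first describe one trial. Let $S$ contain each index independently with probability $\rho$. We construct positive semidefinite matrices
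$$G^{(j)}\preceq\kappa I+3G_{S\cap J_j}, \tag{3}$$
and put $H=\{j:y_jy_j^\top\not\preceq G^{(j)}\}$. Recall that $yy^\top\preceq G$ holds exactly when $y$ is in the range of $G$ and $y^\top G^\dagger y\le1$. For each mask we will find $m=\widetilde O(s)$ such that $|H|\le10m/\rho$ with probability at least $0.9$. We suppress the $1/\mathrm{poly}(n)$ failure probabilities of the quantum subroutines.

*Full attention.* Apply Lemma 2.5 to the rows $\mathbb I[j\in S]\,y_j$. This gives $G$ with $G_S\preceq G\preceq3G_S$. Let $G^{(j)}=G$ for all $j$, and store $G^\dagger$ and the projection onto its range. This takes $\widetilde O(\sqrt{nr})$ steps.

We have $H\subseteq H':=\{j:y_jy_j^\top\not\preceq G_{S\setminus\{j\}}\}$. The events $j\in H'$ and $j\in S$ are independent, so $\rho\,\mathbb E|H'|=\mathbb E|H'\cap S|$. If $j\in H'\cap S$, then some $w$ has $\langle w,y_j\rangle^2>\frac12w^\top G_Sw$. By Cauchy–Schwarz, $y_j^\top G_S^\dagger y_j>1/2$. These quantities sum to at most $r$ over $S$, so $|H'\cap S|\le2r$. Markov's inequality gives the size bound with $m=2r$.

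*Causal attention.* Let $G^{(1)}=\kappa I$. Let $G^{(j+1)}=G^{(j)}+y_jy_j^\top$ if $j\in S\cap H$, and $G^{(j+1)}=G^{(j)}$ otherwise. Then (3) holds.

Each update multiplies the determinant by $1+y_j^\top(G^{(j)})^{-1}y_j>2$, and $G^{(n+1)}\preceq(\kappa+nB)I$. Therefore
$$|S\cap H|\le m:=r\log_2(1+nB/\kappa)=\widetilde O(s).$$
The event $j\in H$ depends only on $S\cap[j-1]$, so $\rho\,\mathbb E|H|=\mathbb E|S\cap H|\le m$. Markov's inequality again gives the size bound.

The matrix does not change between updates. To find the next update, apply minimum finding to windows of lengths $1,2,4,\dots$ after the current position. A gap of length $t$ costs $\widetilde O(\sqrt t)$ steps. There are at most $m+1$ gaps, of total length $n$, so all searches cost $\widetilde O(\sqrt{n(m+1)})$ steps. There are at most $\min\{m,n\}\le\sqrt{mn}$ updates. For each, we compute the new inverse in one step by the Sherman–Morrison formula and store it. A membership test locates the right inverse by binary search.

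*The inequality.* By Markov's inequality, with probability at least $0.9$ the restrictions of $f$ and $g$ to $S$ satisfy $\|f_S\|_1\le20\rho\|f\|_1$ and $\|g_S\|_2^2\le20\rho\|g\|_2^2$. If in addition $j\notin H$, then (3) gives
$$|\langle z,y_j\rangle|\le\sqrt{z^\top G^{(j)}z}\le\sqrt\kappa\,\|z\|_2+\sqrt3\,\big(\|f_S\|_1+\|g_S\|_2\big),$$
which implies (2). So if (2) is false, then $j\in H$ with probability at least $0.9$.

*Amplification.* Run $T=O(\log n)$ independent trials. Let $H_\rho$ consist of the indices that lie in at least $T/2$ of the resulting sets. A Chernoff bound gives property 2. W.h.p., at least $3T/4$ of the sets have size at most $10m/\rho$. Each member of $H_\rho$ lies in at least $T/4$ of these, so $|H_\rho|\le40m/\rho$. ∎

**Theorem 6.3 (Envelope).** Suppose $\lambda\le\eta D_{\min}$ with $\eta\le1$. In $\widetilde O(\sqrt{ns})$ steps, one builds a one-step oracle for numbers $\tau_j\ge\max\{1/n,\beta_j^2\}$. W.h.p., $\sum_j\tau_j=\widetilde O(s)$, and for all $i,j$,
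$$P_{ij}\le\tau_j+\eta\alpha_i\sqrt{\tau_j},\qquad\|Pe_j\|_2^2\le\tau_j\|P\|^2 .$$

*Proof.* Build $H_\rho$ for all $\rho\in\Pi$. Let $\rho_j$ be the smallest $\rho$ with $j\notin H_\rho$, or $1$ if there is none. Define
$$\tau_j=10^4(\rho_j+\beta_j^2).$$
If $\rho_j=2\rho$ with $\rho\in\Pi$, then $j\in H_\rho$. Hence $\sum_j\rho_j\le n/N+\sum_\rho2\rho|H_\rho|=\widetilde O(s)$. With Lemma 6.1, this bounds $\sum_j\tau_j$.

Both inequalities are trivial when $\rho_j=1$, so assume $j\notin H_{\rho_j}$. We use (2) for at most $n^2+n$ choices of $(j,z,f,g)$, all determined by the input and the landmarks. A union bound covers these choices for every $\rho\in\Pi$. Note that $\sqrt\kappa\,\|x_i\|_2/D_i\le1/N$, because $D_i\ge\lambda$.

*Entries.* We may assume $j\in J_i$. Take $z=x_i/D_i$. By (1), for $l\in J_j$ we have $\langle z,y_l\rangle=f_l+g_l$ with $f_l=P_{il}$ and $g_l=-\Delta_{il}/D_i$. Here $\|f\|_1\le1$ and $\|g\|_2\le\eta\alpha_i$. So (2) and Lemma 6.1 give
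$$P_{ij}\le|\langle z,y_j\rangle|+\eta\alpha_i\beta_j\le41\rho_j+\eta\alpha_i\big(40\sqrt{\rho_j}+\beta_j\big)\le\tau_j+\eta\alpha_i\sqrt{\tau_j}.$$

*Columns.* Take $w=Pe_j/\|Pe_j\|_2$ and $z=\sum_iw_ix_i/D_i$. If $w_i\ne0$, then $J_j\subseteq J_i$ by (1). Therefore
$$\langle z,y_l\rangle=w^\top(P-D^{-1}\Delta)e_l\qquad\text{for all }l\in J_j.$$
Let $g$ be this vector and let $f=0$. Then $\|g\|_2\le\|P\|+\eta\le2\|P\|$. Also $\sqrt\kappa\,\|z\|_2\le\|w\|_1/N\le\sqrt{\rho_j}$. By (2),
$$\|Pe_j\|_2=\langle z,y_j\rangle+w^\top D^{-1}\Delta e_j\le\big(81\sqrt{\rho_j}+\beta_j\big)\|P\|\le\sqrt{\tau_j}\,\|P\| .\qquad∎$$

## 7 Approximate Matrix Products by Square Root Sampling

**Lemma 7.1 ($\ell_2$ sampler).** Let $p_1,\dots,p_n\in\Pi$ be given by an oracle. One can implicitly draw independent $u_j\in\Pi$ with $\Pr[u_j\le\rho]=\rho$ for $\rho\in\Pi$, and list all pairs $(j,u_j)$ with $u_j\le p_j$. W.h.p., this succeeds with $\widetilde O(\sqrt n\,(1+\|p\|_2))$ oracle calls and other operations.

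*Proof.* Place $u_1,\dots,u_N$ at the leaves of a complete binary tree, and label each node by the minimum below it. Given a node's label, the labels of its descendants are independent of all labels outside its subtree. We may therefore generate the labels from the top. First draw the root's label. Then, at each node, draw the pair of labels of its children from its conditional law given the node's label.

These laws are explicit tables of size $O(\log^2n)$, because the minimum of $k$ leaves exceeds $\rho\in\Pi$ with probability $(1-\rho)^k$. Giving each node $O(\log n)$ bits of a random string reproduces the joint law up to total variation distance $1/\mathrm{poly}(n)$. Any label can now be computed in $\widetilde O(1)$ time by walking down from the root.

Fix $\rho\in\Pi$, and consider the $N\rho$ subtrees that have $1/\rho$ leaves. W.h.p., each has $O(\log n)$ leaves with $u_j\le\rho$. A depth-first search that skips nodes with labels above $\rho$ lists these leaves in $\widetilde O(1)$ time. Mark the subtree if one of them has $j\le n$ and $p_j=\rho$. Testing a mark takes $\widetilde O(1)$ oracle calls.

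Let $n_\rho=|\{j:p_j=\rho\}|$. W.h.p., $O(\rho n_\rho+\log n)$ subtrees are marked. Lemma 2.3 lists them at cost
$$\widetilde O\Big(\sqrt{N\rho\,(\rho n_\rho+1)}\Big)=\widetilde O\big(\sqrt n\,(1+\|p\|_2)\big),$$
since $\rho^2n_\rho\le\|p\|_2^2$. Repeating for all $\rho\in\Pi$ finds every required pair. ∎

The next lemma is a standard consequence of matrix Bernstein.

**Lemma 7.2.** Let $X$ have $n$ columns $c_j$ and at most $n$ rows. Let $Y$ have $n$ rows $b_j^\top$ and at most $d$ columns. Let $W=\mathrm{diag}(\xi_j/p_j)$ with independent $\xi_j\sim\mathrm{Bernoulli}(p_j)$. Let $\delta\in(0,1)$ and $\theta=c\delta^2/\log(nd)$, for a small enough constant $c$. Suppose that
$$\|c_j\|_2^2\le\theta p_jM_X^2\quad\text{and}\quad\|b_j\|_2^2\le\theta p_jM_Y^2\qquad\text{whenever }p_j<1 .$$

1. If $M_Y\ge\|Y\|_F$, then w.h.p. $\|X(W-I)Y\|_F\le\delta M_XM_Y$.
2. If $M_X\ge\|X\|$ and $M_Y\ge\|Y\|$, then w.h.p. $\|X(W-I)Y\|\le\delta M_XM_Y$.

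*Proof.* The error is the sum of the independent mean-zero matrices $Z_j=(\xi_j/p_j-1)c_jb_j^\top$ over the $j$ with $p_j<1$. They satisfy $\|Z_j\|_F\le\theta M_XM_Y$ and
$$\sum_j\mathbb E Z_j^\top Z_j\preceq\theta M_X^2\,Y^\top Y,\qquad\sum_j\mathbb E Z_jZ_j^\top\preceq\theta M_Y^2\,XX^\top .$$
Lemma 2.2 gives part 2. For part 1, apply Lemma 2.2 to the $Z_j$ written as column vectors. Their variance parameter is at most $\sum_j\mathbb E\|Z_j\|_F^2\le\theta M_X^2\|Y\|_F^2$. In both cases the failure probability is at most $2nd\exp(-\delta^2/(3\theta))$. ∎

## 8 Estimating Sums with Independent Errors

This section is needed only for the case $d<\epsilon^{-2}$ of Theorem 9.3.

**Lemma 8.1.** Let $X_1,\dots,X_n\in\mathbb R^m$ be given by an oracle, with $\sum_j\|X_j\|_2^2\le\sigma^2$, and let $\delta>0$. There is a quantum algorithm whose output is within total variation distance $0.1$ of $\sum_jX_j+\Xi$, where $\Xi$ has independent mean-zero coordinates of variance at most $\delta^2$. It makes $\widetilde O(1+\sqrt n\,\sigma/\delta)$ oracle calls and uses $\widetilde O(m)$ further time per call.

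*Proof.* Let $\bar X=\sum_jX_j$ and $t=4/\delta$. Let $M$ be the least power of two that is at least $\max\{t\sqrt n\,\sigma,20\sqrt m\}$. Then $\vartheta=t\bar X/M$ lies in $[-1,1]^m$. Define $g(u)=M^{-1/2}\cos(\pi u/(2M))$ for integers $|u|<M$, and $g(u)=0$ otherwise. Thus $\sum_ug(u)^2=1$. Consider the product state
$$|\psi\rangle=\bigotimes_{k=1}^m\ \sum_{u_k=-M}^{M-1}g(u_k)\,e^{\mathrm iu_k\vartheta_k}|u_k\rangle .$$

*Preparation.* Start from the same state without phases. Under its measurement distribution, the coordinates of $u/M$ are independent, centered and bounded by one. For uniform $j\in[n]$, the variable $Y_u=n\langle u,X_j\rangle/M$ has mean $\langle u,\vartheta\rangle/t$, and $\mathbb E_u\mathbb E_jY_u^2\le n\sigma^2$. Hence $\mathbb E_jY_u^2\le10^4n\sigma^2$ outside a set of $u$ of probability $10^{-4}$.

Run Lemma 2.6 coherently with this variance bound, accuracy $0.01/t$ and failure probability $10^{-4}$. Apply the phase given by $t$ times the estimate, and uncompute. This has the stated cost. The squared distance of the result from $|\psi\rangle$, with clean work registers, is at most $10^{-4}+4\cdot10^{-4}+4\cdot10^{-4}=0.03^2$.

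*Measurement.* For each register, draw an independent uniform $\xi\in[0,\pi/M)$. Measure in the Fourier basis $(2M)^{-1/2}\sum_ue^{\mathrm iu\varphi}|u\rangle$, where $\varphi\in\xi+(\pi/M)\mathbb Z$ is represented in $(-\pi,\pi]$. Output $M\varphi/t$.

On $|\psi\rangle$, the outcomes are $\varphi_k=\vartheta_k+\chi_k$ modulo $2\pi$. The $\chi_k\in[-\pi,\pi]$ are independent, with the even density $\frac1{2\pi}|\sum_ug(u)e^{\mathrm iu\chi}|^2$. By Parseval's identity,
$$\mathbb E\chi_k^2\le\frac{\pi^2}4\,\mathbb E|1-e^{\mathrm i\chi_k}|^2=\frac{\pi^2}4\sum_u\big(g(u)-g(u-1)\big)^2\le\frac{13}{M^2}.$$
So $\Xi=M\chi/t$ has the required properties. The output equals $\bar X+\Xi$ unless some $|\chi_k|>2$, which has probability at most $13m/(4M^2)<0.01$. ∎

## 9 Put Things Together

We first record how errors in the numerator and the denominator combine.

**Lemma 9.1.** Suppose $\widetilde R=\mathrm{diag}(\mathbf 1_n+\phi+\phi')^{-1}(PV+\mathcal E+\mathcal E')$ with $\|\phi\|_\infty+\|\phi'\|_2\le1/2$. If $\|\cdot\|_\star$ is any of $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$, then
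$$\|\widetilde R-PV\|_\star\le2\big(\|\mathcal E\|_\star+\|\phi\|_\infty\|PV\|_\star+\|\mathcal E'\|_F+\nu\|\phi'\|_2\big).$$

*Proof.* The difference equals $\mathrm{diag}(\mathbf 1_n+\phi+\phi')^{-1}\big(\mathcal E+\mathcal E'-\mathrm{diag}(\phi+\phi')PV\big)$. Each of the three norms satisfies $\|\mathrm{diag}(w)X\|_\star\le\|w\|_\infty\|X\|_\star$ and $\|X\|_\star\le\|X\|_F$. Finally, $\|\mathrm{diag}(\phi')PV\|_F\le\nu\|\phi'\|_2$. ∎

**Theorem 9.2 (Formal version of Theorem 3.1).** Consider full or causal attention. Let $\epsilon\in(0,1)$, $h\ge1$ and $0<\eta\le\max\{\epsilon,n^{-1/2}\}$, and suppose $0<\lambda\le\eta D_{\min}$. W.h.p., the answers of Algorithm 1 satisfy
$$\|\widetilde R-PV\|_{2,\infty}\le\epsilon\nu,\qquad\|\widetilde R-PV\|_F\le\epsilon\|P\|\|V\|_F,$$
$$\|\widetilde R-PV\|\le\epsilon\|P\|\max\{\|V\|,\|V\|_F/\sqrt h\}.$$
For $h=d$, the last bound is $\epsilon\|P\|\|V\|$. On the same event:

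- Preprocessing makes $\widetilde O(\epsilon^{-1}\sqrt{n(s+h)})$ row queries and takes $\widetilde O\big(\epsilon^{-1}\sqrt{n(s+h)}\,(s_\lambda^2+s_\lambda d)\big)$ time.
- Averaged over the $n$ rows, an answer takes $\widetilde O(s_\lambda^2+\epsilon^{-2}d(s+h))$ time. Every answer takes $\widetilde O(s_\lambda^2+\epsilon^{-2}d(s+h+\eta\sqrt{ns}))$ time.

*Proof.* Condition on the success of line 1 of the algorithm, which is independent of the $u_j$. For $a\in\Pi$, let $W_a=\mathrm{diag}(\mathbb I[j\in S(a)]/p_j(a))$. The answers have the form in Lemma 9.1, with $\mathcal E'=0$, $\phi'=0$ and
$$e_i^\top\mathcal E=e_i^\top P(W_{a_i}-I)V,\qquad\phi_i=e_i^\top P(W_{a_i}-I)\mathbf 1_n .$$

*Rows.* By Theorem 6.3, $P_{ij}\le\theta p_j(a_i)$ whenever $p_j(a_i)<1$. Apply part 1 of Lemma 7.2 to the row vector $X=(\sqrt{P_{ij}})_j$ with $M_X=1$. Taking $b_j=\sqrt{P_{ij}}$ and $M_Y=1$ gives $|\phi_i|\le\delta$. Taking $b_j=\sqrt{P_{ij}}\,v_j$ and $M_Y=\nu$ gives $\|e_i^\top\mathcal E\|_2\le\delta\nu$. By a union bound, $\|\phi\|_\infty\le\epsilon/4$ and $\|\mathcal E\|_{2,\infty}\le\epsilon\nu/4$.

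*Matrix norms.* Whenever $p_j(a)<1$, we have
$$\|Pe_j\|_2^2\le\theta p_j(a)\|P\|^2,\qquad\|v_j\|_2^2\le\theta p_j(a)\|V\|_F^2/h .$$
Apply Lemma 7.2 with $X=P$, $Y=V$ and $M_X=\|P\|$. Use $M_Y=\|V\|_F$ in part 1, and $M_Y=\max\{\|V\|,\|V\|_F/\sqrt h\}$ in part 2. The matrix $\mathcal E$ is a sum of $|\Pi|$ matrices, each obtained from some $P(W_a-I)V$ by zeroing rows. So in each of the two norms, $\mathcal E$ is at most $|\Pi|\delta M_XM_Y=(\epsilon/4)M_XM_Y$. Lemma 9.1 now gives all three error bounds.

*Preprocessing.* Since $\tau_j\ge1/n$, rounding up to $\Pi$ at most doubles a probability. For $x,y\ge0$ we have $\min\{1,x+y\}^2\le2x+2y^2$. Hence
$$\|p(1)\|_2^2\le8\theta^{-1}\Big(\sum_j\tau_j+2h\Big)+8\theta^{-2}\eta^2\sum_j\tau_j .$$
If $\eta\le\epsilon$, this is $\widetilde O(\epsilon^{-2}(s+h))$. Otherwise $\epsilon<n^{-1/2}$, and $\|p(1)\|_2^2\le n<\epsilon^{-2}$. By Theorem 6.3 and Lemma 7.1, preprocessing takes $\widetilde O(\epsilon^{-1}\sqrt{n(s+h)})$ steps in addition to Lemma 2.4.

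*Answers.* Row $i$ takes one step to compute $\alpha_i$, and then $O(d|S(a_i)|)$ time. By Cauchy–Schwarz, $\sum_j\sqrt{\tau_j}=\widetilde O(\sqrt{ns})$. A Chernoff bound therefore gives
$$|S(a)|=\widetilde O\big(\epsilon^{-2}(s+h+\eta a\sqrt{ns})\big)\qquad\text{for all }a\in\Pi .$$
The worst-case bound follows from $a_i\le1$. For the average, use $a_i\le2\alpha_i+1/n$ and $\frac1n\sum_i\alpha_i\le\sqrt{2s_\lambda/n}$, which follows from Lemma 6.1. ∎

**Theorem 9.3 (Faster answers and higher accuracy).** Let $\epsilon\in(0,1)$ and $\lambda>0$, and suppose $\zeta:=\lambda\sqrt n/D_{\min}\le1$. Let $\mu=\min\{\epsilon^{-2},\epsilon^{-1}\sqrt d\}$ for full attention, and $\mu=\epsilon^{-2}$ for causal attention. There is a quantum data structure such that, w.h.p.,
$$\|\widetilde R-PV\|_{2,\infty}\le(\epsilon+\zeta)\nu,\qquad\|\widetilde R-PV\|_F\le\epsilon\|P\|\|V\|_F+\zeta\nu .$$
On the same event:

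- Preprocessing makes $\widetilde O(\sqrt{ns\mu})$ row queries and takes $\widetilde O\big(\sqrt{ns\mu}\,(s_\lambda^2+s_\lambda d)\big)$ time.
- Every answer takes $\widetilde O(s_\lambda d)$ time.

*Proof.* Run Section 6 with $\lambda'=\lambda/(8|\Pi|)$ in place of $\lambda$, and with $\eta=n^{-1/2}$. This changes $s_\lambda$ and $s$ only by logarithmic factors. By Lemma 9.1, it suffices to produce answers with
$$\|\phi\|_\infty\le\frac\epsilon4,\qquad\|\mathcal E\|_{2,\infty}\le\frac{\epsilon\nu}4,\qquad\|\mathcal E\|_F\le\frac\epsilon4\|P\|\|V\|_F, \tag{4}$$
$$\|\phi'\|_2\le\frac\zeta4,\qquad\|\mathcal E'\|_F\le\frac{\zeta\nu}4 . \tag{5}$$

*Case 1: $\mu=\epsilon^{-2}$.* Preprocess as in Algorithm 1 with $h=1$, and put $W=W_1$. For each $j\in S(1)$, store the prefix sum
$$\sum_{l\le j}W_{ll}\,Cy_l\,(v_l^\top,1)\in\mathbb R^{r\times(d+1)} .$$
This takes one step per sampled index. To answer row $i$, find the sum over $J_i$ by binary search and multiply it on the left by $\mathsf k(q_i)^\top$. Then divide the first $d$ coordinates by the last. This takes $\widetilde O(rd)$ time.

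Let $\Delta^\circ$ be $\Delta$ with the masked entries set to zero. Before the division, we have computed row $i$ of $(A-\Delta^\circ)W(V,\mathbf 1_n)$. So we may take
$$\mathcal E=P(W-I)V,\quad\phi=P(W-I)\mathbf 1_n,\quad\mathcal E'=-D^{-1}\Delta^\circ WV,\quad\phi'=-D^{-1}\Delta^\circ W\mathbf 1_n .$$
The proof of Theorem 9.2, with every $a_i$ replaced by $1$, gives (4).

Recursive halving splits a lower triangle into its diagonal and $\log_2N$ layers. Each layer consists of rectangles with disjoint rows and disjoint columns. The restriction of $\Delta$ to the diagonal or to one layer has norm at most $\lambda'$. Thus $\|\Delta^\circ\|\le|\Pi|\lambda'$ for both masks.

Column $j$ of $\Delta^\circ$ has squared norm at most $\lambda'^2\beta_j^2\le\lambda'^2\tau_j$. Also $1\le n\tau_j$. So part 1 of Lemma 7.2 applies with $X=\Delta^\circ$, $M_X=\lambda'$, $Y\in\{V,\mathbf 1_n\}$ and $M_Y=\|Y\|_F$. It gives
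$$\|\Delta^\circ WY\|_F\le(|\Pi|+1)\lambda'\|Y\|_F\le\lambda\|Y\|_F/4 .$$
Since $\|V\|_F\le\sqrt n\,\nu$, this proves (5).

*Case 2: full attention and $\mu=\epsilon^{-1}\sqrt d$.* Compute $\nu$ and $\Phi$ by Lemma 2.3. Put $\gamma=\epsilon/\sqrt d$, and define
$$H=\{j:\tau_j+r\|v_j\|_2^2/\Phi>\gamma\},\qquad L=[n]\setminus H,\qquad\nu_0=\min\{\nu,\sqrt{\gamma\Phi/r}\}.$$
Then $|H|=\widetilde O(s\mu)$, so we can list $H$ in $\widetilde O(\sqrt{ns\mu})$ steps. Let $\bar v_j=(v_j/\nu_0,1)$. For $j\in L$ we have $\|\bar v_j\|_2^2\le2$.

By Lemma 2.5, compute $G$ with $G_L\preceq G\preceq3G_L$. Let $X_j=\mathbb I[j\in L]\,G^{\dagger/2}y_j\bar v_j^\top$. Then $\sum_j\|X_j\|_F^2\le2\,\mathrm{tr}[G^\dagger G_L]\le2r$. Lemma 8.1 with accuracy $\sqrt\gamma/100$ returns an estimate $\widehat X$ of $\sum_jX_j$ in $\widetilde O(\sqrt{nr\mu})$ steps. Set
$$M=\sum_{j\in H}y_j\bar v_j^\top+G^{1/2}\widehat X .$$
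Store $CM$ for $O(\log(nd))$ independent runs of Lemma 8.1. To answer row $i$, take the coordinatewise median of the vectors $\mathsf k(q_i)^\top CM=x_i^\top M$. Multiply its first $d$ coordinates by $\nu_0$ and divide them by the last. This takes $\widetilde O(rd)$ time.

For $j\in L$, the vector $y_j$ lies in the range of $G$. So in each run, except with probability $0.1$,
$$x_i^\top M=\sum_{j=1}^n\langle x_i,y_j\rangle\bar v_j^\top+x_i^\top G^{1/2}\Xi .$$
Let $w_i^2=\sum_{j\in L}\langle x_i,y_j\rangle^2/D_i^2$. The entries of $\Xi$ are independent, so each coordinate of the last term has variance at most $3\cdot10^{-4}\gamma D_i^2w_i^2$. By Chebyshev's inequality, a given coordinate of one run has error at most $\sqrt\gamma\,D_iw_i/12$ with probability at least $0.8$. W.h.p., all the medians obey this bound.

We bound $w_i$ in two ways. If $L$ is empty, then $w_i=0$. Otherwise, every $j\in L$ has $\eta^2=1/n\le\tau_j\le\gamma$, so the envelope gives $P_{ij}\le2\gamma$. Hence
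$$w_i\le\Big(\sum_{j\in L}P_{ij}^2\Big)^{1/2}+\eta\le\sqrt{2\gamma}+\sqrt\gamma\le3\sqrt\gamma .$$
Also, the matrix $P-D^{-1}\Delta$ has entries $\langle x_i,y_j\rangle/D_i$, rank at most $r$ and norm at most $2\|P\|$. Hence $\sum_iw_i^2\le4r\|P\|^2$.

Let $\mathcal E$ and $\phi$ be the estimation errors in the numerators and denominators, with row $i$ divided by $D_i$. Then
$$|\phi_i|\le\frac\gamma4\le\frac\epsilon4,\qquad\|e_i^\top\mathcal E\|_2\le\frac{\nu_0\sqrt{d\gamma}\,w_i}{12}\le\frac{\epsilon\nu}4,$$
$$\|\mathcal E\|_F\le\frac{\nu_0\sqrt{d\gamma}\cdot2\sqrt r\,\|P\|}{12}\le\frac\epsilon6\|P\|\|V\|_F .$$
This proves (4). The remaining errors are $\mathcal E'=-D^{-1}\Delta V$ and $\phi'=-D^{-1}\Delta\mathbf 1_n$. They satisfy (5) because $\|\Delta\|\le\lambda'\le\lambda/4$. ∎

## 10 Lower Bounds

Let $t$ be odd. Consider strings $x\in\{0,\pm1\}^{mtb}$ divided into $m$ *cells*, each made of $t$ *slots* of $b$ positions. Call $x$ *valid* if every slot has exactly one nonzero entry, and the entries of each cell $c$ sum to a value $z_c\in\{\pm1\}$.

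**Lemma 10.1.** Suppose a quantum algorithm outputs $\widehat z\in\{\pm1\}^m$ with $\Pr[\widehat z_c\ne z_c]\le0.1$, where the valid input $x$ and the cell $c$ are uniformly random. Then it makes at least $mt\sqrt b/24$ queries.

*Proof.* Draw $x$ and $c$. Choose uniformly one of the $(t+1)/2$ slots of $c$ that have sign $z_c$, and let $j$ be its nonzero position. Form $x'$ by erasing this entry and writing $-z_c$ at a uniformly random position $j'$ of the same slot. Then $x'$ is valid, and $z_c$ has changed sign. The joint law is invariant under exchanging $(x,j)$ with $(x',j')$. Given $x$, each value of $j$ has probability at most $2/(mt)$, and each value of $j'$ has probability at most $2/(mtb)$.

Let $\psi_x$ be the purified state of the algorithm before a query. Let $w_x(l)$ be the norm of its component that queries position $l$. The query changes $\langle\psi_x,\psi_{x'}\rangle$ by at most
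$$2w_x(j)w_{x'}(j)+2w_x(j')w_{x'}(j').$$
We have $\mathbb E\,w_x(j)^2\le2/(mt)$ and $\mathbb E\,w_x(j')^2\le2/(mtb)$. By symmetry and Cauchy–Schwarz, the expected change is at most $8/(mt\sqrt b)$.

Initially the inner product is $1$. At the end, its absolute value is at most the sum of the square roots of the error probabilities for cell $c$ on $x$ and on $x'$. The expectation of this sum is at most $2\sqrt{0.1}<2/3$. The bound follows. ∎

**Theorem 10.2.** Let $d\ge2$, $\epsilon\in(0,1/20]$, $\eta\in(0,1]$ and $\mu=\min\{\epsilon^{-2},\epsilon^{-1}\sqrt d\}$. Let $\sigma\ge2$ and $\Gamma\ge1$ be integers. Consider a quantum data structure that does not access $K$ or $V$ after preprocessing. Suppose it achieves $\|\widetilde R-PV\|_{2,\infty}\le\epsilon\nu$ with probability $0.95$ whenever it is given $\lambda$ with $s_\lambda\le\sigma$ and $\lambda\le\eta D_{\min}$. Then its preprocessing needs $\Omega(\sqrt{nm_0})$ row queries in the worst case, provided $m_0\le n$, where:

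1. $m_0=\sigma\mu\max\{1,\eta\sqrt\mu\}$ for full attention.
2. $m_0=\sigma\Gamma\mu$ for causal attention, even on inputs with $\Lambda=O(\Gamma+\log(n/\eta))$.
3. $m_0=\sigma\mu$ for full attention, if the guarantee is replaced by $\|\widetilde R-PV\|_F\le\epsilon\|P\|\|V\|_F$.

*Proof.*

*Block kernels.* We give each query and key a *group* $a\in\{0,\dots,g\}$ and a *weight* $\omega>0$. Choose distinct unit vectors $o_0,\dots,o_g\in\mathbb R^d$, and realize $(a,\omega)$ as the point $(R_0+R_0^{-1}\ln\omega)\,o_a$. As $R_0\to\infty$, an entry of $e^{-R_0^2}E$ tends to $\omega\omega'$ for two points in the same group, and to $0$ otherwise.

Take $\lambda=e^{R_0^2}\lambda_0$. Every query below sees a key of its own group, so $P$, $s_\lambda$, $\lambda/D_{\min}$ and $B/\lambda$ all converge. We use finitely many inputs, and the inequalities we need hold strictly in the limit. It therefore suffices to compute with the limiting kernel.

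*The instance.* Let $d'=\min\{d,\lfloor(20\epsilon)^{-2}\rfloor\}$. Let $t$ be the largest odd integer that is at most $1/(20\epsilon\sqrt{d'})$, and put $\ell=d't$. Then
$$\ell=\Omega(\mu),\qquad\ell\le\mu/20,\qquad4\epsilon^2\ell^2/d'\le0.01 .$$
In parts 1 and 3, take $\Gamma=1$. In parts 2 and 3, take $g=\sigma-1$. In part 1, take $g=\max\{\sigma-1,\lfloor(\sigma-1)\eta\sqrt\ell/4\rfloor\}$.

Form one *block* of $d'$ cells for each pair $(a,k)\in[g]\times[\Gamma]$. There are $m=g\Gamma d'$ cells, and $mt=g\Gamma\ell$ lies between $\Omega(m_0)$ and $m_0/20$. Put $b=\lfloor(n-1)/(mt)\rfloor$. Place a valid string $x$ on the last $mtb$ positions, with the blocks on consecutive intervals in order of increasing $k$.

A nonzero position $j$ in the $c$-th cell of block $(a,k)$ gets a key of group $a$ and weight $4^{k-1}$, and the value $x_je_c$. Every other position, including position $1$, gets a key of group $0$ and weight $1$, and the value $0$. Thus $\nu=1$.

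In parts 1 and 2, the query at the last position of block $(a,k)$ has group $a$ and weight $\sqrt\ell$. All other queries have group $0$ and weight $\ell^{3/2}$. In part 3, the queries are divided as evenly as possible among groups $1,\dots,g$, all with weight $\sqrt\ell$. The matrix $Q$ does not depend on $x$, and a row query to $K$ or $V$ costs $O(1)$ queries to $x$.

*The promises.* Every row sum is at least $\ell^{3/2}$, so $\lambda_0=\eta\ell^{3/2}/2$ gives $\lambda<\eta D_{\min}$. The limiting kernel has one nonzero eigenvalue per group, so $s_\lambda<g+1$. In part 1, the eigenvalue of each group $a\ge1$ is $2\ell$, so we also have
$$s_\lambda<1+4g/(\eta\sqrt\ell). \tag{6}$$
Hence $s_\lambda<\sigma$ in every case. Moreover $B/\lambda\le2\cdot16^\Gamma\ell^{3/2}/\eta$, which gives the bound on $\Lambda$ in part 2.

*Decoding.* For the query at the end of block $(a,k)$, coordinate $c\in[d']$ of the attention output is
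$$\frac{\sum_{k'\le k}4^{k'}z_{a,k',c}}{\ell\sum_{k'\le k}4^{k'}} .$$
It has sign $z_{a,k,c}$ and absolute value greater than $1/(2\ell)$. An answer with error at most $\epsilon$ therefore has the wrong sign in at most $4\epsilon^2\ell^2\le0.01d'$ of these coordinates.

In part 3, every query of group $a$ has this output, with $k=1$. Also $\|P\|^2\|V\|_F^2=g\lceil n/g\rceil<2n$, and each group has at least $n/(2g)$ queries. Choose one at random from each group. The expected squared error, averaged over the groups, is at most $4\epsilon^2$. So the expected fraction of wrong signs is at most $0.04$.

After adding the failure probability $0.05$, a random cell is decoded wrongly with probability at most $0.1$ in all three parts. Lemma 10.1 gives $\Omega(mt\sqrt b)=\Omega(\sqrt{nm_0})$ queries. ∎

For $d\ge\epsilon^{-2}$, part 1 reads $\Omega\big(\epsilon^{-1}\sqrt{n\sigma\max\{1,\eta/\epsilon\}}\big)$. This is tight up to logarithmic factors for every $\eta\le1$. Indeed, if $\eta>\epsilon$, apply Theorem 9.2 with $\lambda\epsilon/\eta$ in place of $\lambda$, which multiplies $s_\lambda$ by at most $\eta/\epsilon$. So $\lambda\approx\epsilon D_{\min}$ is the largest regularization for which $\widetilde O(\epsilon^{-1}\sqrt{ns_\lambda})$ queries give the row guarantee.

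**Remark 10.3 (Why there are two data structures).** For full attention, Theorem 9.3 needs to store only $\widetilde O(s_\lambda d)$ numbers, since Case 1 uses only the last prefix sum. For larger $\lambda$, the space must grow polynomially with $n$.

To see this, let $n^{-1/2}\le\eta\le1$, $g=\lfloor(\eta^2n)^{1/3}\rfloor$ and $\ell=\lfloor(n-1)/g\rfloor$. Give each of $g$ groups one query of weight $\sqrt\ell$, and $\ell$ keys of weight $1$ that share a value $\pm e_1$. Put everything else in group $0$ as above. Then $\lambda\le\eta D_{\min}$, and (6) gives $s_\lambda=O(1)$. Answers with row error at most $1/2$ reveal $g$ arbitrary signs, so the data structure needs $\Omega((\eta^2n)^{1/3})$ bits.

Now let $\eta=\epsilon$ be constant. On these inputs, every $\lambda\le D_{\min}/\sqrt n$ lies below the $g$ group eigenvalues, and so has $s_\lambda=\Omega(n^{1/3})$. The query bound of [SXZZ26] is then at least of order $n^{5/6}$, while Theorem 9.2 uses $\widetilde O(\sqrt n)$ queries.
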